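# Which Weights Make a Transformer Oversmooth? Sharp Thresholds When Every Layer Is Different

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dovonon, Bronstein and Kusner gave eigenvalue conditions for oversmoothing in a Transformer that repeats one attention matrix and one weight matrix at every layer. Most Transformers repeat neither. We allow every layer its own heads, attention matrices, value weights, and linear feed forward and normalization weights. For any sequence of weights, we determine the largest set that token differences can fill at each depth, up to a factor $1-\delta$ per layer. The number of tokens needed to fill it depends only on $\delta$ and the feature dimension. This gives a sharp threshold for when the weights force oversmoothing, together with the optimal rate. The same bounds hold to first order for blocks with true layer normalization and smooth feed forward layers. For the original update, we also identify the weights that prevent input convergence under every attention sequence: a dominating eigenvalue must lie in the disc $|\lambda+\frac12|\le\frac12$.

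## 1 Introduction

As a Transformer gets deeper, its token features often become similar. This is called oversmoothing, and it is usually measured by input convergence, angle convergence, or rank collapse. Dovonon et al. (2024) showed that a residual connection makes each of these avoidable. Their main theorem decides between them using the eigenvalues of an attention matrix $A$ and a value-projection matrix $H$. It requires one head and the same $A$ and $H$ at every layer. Rates, layer normalization and feed forward layers were left open. Chen et al. (2025) later obtained exact rates and allowed i.i.d. weights, but kept the attention frozen.

What do the weights tell us once the layers are allowed to differ? We give three answers.

**(a) How far tokens can spread.** For arbitrary layer-dependent weights, token differences stay inside an explicit convex set. A number of tokens independent of depth suffices to nearly fill this set at all depths simultaneously (Theorem 1).

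**(b) When oversmoothing is forced.** One number $\Gamma$, computed from the weights and a bound on how much attention rows differ, is both the threshold and the optimal rate (Theorem 2). Frozen attention can give the wrong answer here, even with two features. Theorem 3 carries the underlying bounds to nonlinear blocks.

**(c) When oversmoothing is prevented.** For shared $H$ and arbitrary layer-dependent attention, the exact region for the dominating eigenvalue is a disc (Theorem 4). Its real diameter is the sharpening interval of Dovonon et al.

## 2 Background & Related Work

### 2.1 The Transformer Update

Let $X_\ell\in\mathbb R^{n\times d}$, $n\ge2$, hold the tokens $x_{1,\ell},\dots,x_{n,\ell}$ as rows. We study the update with $m$ heads

$$X_\ell=X_{\ell-1}U_\ell^\top+\sum_{h=1}^m A_{h,\ell}\,X_{\ell-1}V_{h,\ell}^\top. \tag{1}$$

The attention matrices $A_{h,\ell}$ are row-stochastic. The weights $U_\ell,V_{h,\ell}\in\mathbb R^{d\times d}$ are arbitrary. An important special case is

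$$X_\ell=X_{\ell-1}+A_\ell X_{\ell-1}H^\top. \tag{2}$$

Dovonon et al. analyze (2) with $A_\ell\equiv A$, which we call *frozen* attention. They also write down two linear extensions that their method does not cover: a normalization scaling ($U=I$, $V=HD^{-1}$) and a feed forward layer ($U=W^\top$, $V=W^\top H$). Apart from a bias, both are instances of (1).

### 2.2 How Is Oversmoothing Measured?

Write $J=\frac1n\mathbf 1\mathbf 1^\top$. We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\rho$ for the spectral radius. The following definitions apply to one trajectory.

**Definition 1 (Input Convergence; Wang et al., 2022).** The ratio $\phi(X_\ell):=\|(I-J)X_\ell\|/\|JX_\ell\|$ of high to low frequencies tends to $0$.

**Definition 2 (Angle Convergence).** The cosine between every two tokens tends to $1$.

**Definition 3 (Rank Collapse).** The effective rank (Roy and Vetterli, 2007) tends to $1$. Equivalently, the singular values satisfy $\sigma_2(X_\ell)/\sigma_1(X_\ell)\to0$.

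Each definition implies the next. "Almost every input" refers to Lebesgue measure on $X_0$.

### 2.3 Earlier Theory

**Frozen attention.** Theorem 3 of Dovonon et al. (2024) considers the largest of the eigenvalues $1+\lambda\mu$, where $\lambda$ and $\mu$ are eigenvalues of $H$ and $A$. If it is unique, then all three definitions hold when $\mu=1$, and only rank collapse holds otherwise. Their case analysis takes $\mu$ to be real, which positivity of $A$ does not ensure. Chen et al. (2025) allow complex $\mu$ and obtain the exact rate $\max_{\mu\ne1}\rho(I+\mu H)/\max_\mu\rho(I+\mu H)$. They also give a Lyapunov exponent version for i.i.d. weights. These are the closest results to ours.

**Changing attention.** Dong et al. (2021) introduced the decomposition of a Transformer into paths, which we use. Wang et al. (2022) give layerwise upper bounds on the high-frequency component. Wu et al. (2023, 2024) prove oversmoothing for changing attention without a residual connection. Biccari et al. (2026) apply Doeblin–Dobrushin contraction to attention rollout, which omits the value weights. Geshkovski et al. (2023) and Altafini (2026) treat nonlinear softmax dynamics with shared weights. Our results do not subsume theirs.

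**Switched systems.** Lu et al. (2007) study synchronization under changing couplings through the diameter of the states. For shared weights, the growth rate of our path sum is, up to normalization, the classical $1$-radius. Protasov (1997) describes it by an invariant convex body, and Ogura et al. (2016) bound it from below using Kronecker products. The Minkowski sums below follow Protasov's viewpoint. With layer-dependent weights there need not be an invariant body, so a different construction is required.

## 3 When Do the Weights Force Oversmoothing?

### 3.1 Preliminaries

We replace positivity and diagonalizability by Doeblin's condition.

**Assumption 1.** For a fixed $\tau\in(0,1)$, every attention matrix belongs to

$$\mathcal A_\tau=\{\tau S+(1-\tau)\mathbf 1\pi^\top:\ S\text{ row-stochastic},\ \pi\text{ a probability vector}\}.$$

Equivalently, $\sum_j\min_iA_{ij}\ge1-\tau$. Every positive attention matrix satisfies this for some $\tau$. Softmax attention whose logits vary by at most $B$ in each row satisfies it with $\tau=1-e^{-B}$, or with $\tau=1-e^{-B}/n$ under a causal mask.

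An *attention sequence* is a family $(A_{h,\ell})$ in $\mathcal A_\tau$ fixed independently of the input. *Input-dependent attention* is any rule that selects these matrices from the tokens.

### 3.2 The Paths

Set $W_{0,\ell}=U_\ell$ and $W_{h,\ell}=\tau V_{h,\ell}$ for $h\ge1$. A path $w\in\{0,\dots,m\}^\ell$ chooses the residual connection or one head at each layer. Its weight is $W_w=W_{w_\ell,\ell}\cdots W_{w_1,1}$. With $M_\ell=U_\ell+\sum_hV_{h,\ell}$, define

$$\Lambda_\ell=\sum_{w\in\{0,\dots,m\}^\ell}\|W_w\|,\qquad G_\ell=\|M_\ell\cdots M_1\|.$$

If all tokens are equal, layer $\ell$ multiplies them by $M_\ell$, whatever the attention. Thus $G_\ell$ is the growth of the common component. We will show that $\Lambda_\ell$ is the worst-case growth of the differences.

Let $K_0$ be the unit $\ell_1$ ball, and define the Minkowski sums

$$K_\ell=\sum_{h=0}^mW_{h,\ell}K_{\ell-1}=\sum_wW_wK_0.$$

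Finally, let $\Delta(X)=\operatorname{conv}\{x_i-x_j\}$ and $\operatorname{diam}X=\max_{i,j}|x_i-x_j|$.

### 3.3 The Features

**Theorem 1.** *Consider update (1) with any sequence of weights.*

**(1)** *For every $n$ and any attention in $\mathcal A_\tau$, input-dependent or not, $\Delta(X_0)\subseteq K_0$ implies $\Delta(X_\ell)\subseteq K_\ell$ for all $\ell$. In particular, every input satisfies*

$$\operatorname{diam}X_\ell\le\sqrt d\,\Lambda_\ell\operatorname{diam}X_0.$$

**(2)** *Let $\delta\in(0,1)$ and*

$$n\ge n_0(d,\delta):=4d\,\Big\lceil\tfrac2\delta\ln\big(1+\tfrac{12d}\delta\big)\Big\rceil\,\big\lfloor(18/\delta)^d\big\rfloor.$$

*There are an input with $\Delta(X_0)=K_0$ and a sequence of positive attention matrices in $\mathcal A_\tau$ such that, for all $\ell$,*

$$\Delta(X_\ell)\supseteq(1-\delta)^\ell K_\ell,\qquad \operatorname{diam}X_\ell\ge d^{-2}(1-\delta)^\ell\Lambda_\ell\operatorname{diam}X_0.$$

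All proofs are in the Appendix. Part (1) is an elementary path bound. The substance is part (2), where $n_0$ does not depend on the depth, the weights, the number of heads, or $\tau$.

Assigning a token to each path would need $(m+1)^\ell$ tokens. Reusing tokens is difficult because the residual connection prevents a token from discarding its past. We split each token's attention into two parts. The larger part steers it toward an assigned target. The smaller part keeps groups of tokens spanning $K_\ell$, so that they can be used again.

### 3.4 The Threshold

**Theorem 2.** *Consider update (1), assume $G_\ell>0$ for all $\ell$, and let*

$$\Gamma=\limsup_{\ell\to\infty}\,(\Lambda_\ell/G_\ell)^{1/\ell}.$$

**(1)** *Suppose $\Gamma<1$. For every $n$, every attention sequence, and almost every input, we have input convergence, angle convergence and rank collapse, with*

$$\limsup_{\ell\to\infty}\phi(X_\ell)^{1/\ell}\le\Gamma.$$

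*This also holds for input-dependent attention if all heads are causal or all are doubly stochastic.*

**(2)** *For every $\delta\in(0,1)$ and $n>n_0(d,\delta)$, there is an attention sequence such that almost every input satisfies*

$$\limsup_{\ell\to\infty}\phi(X_\ell)^{1/\ell}\ge\min\{1,(1-\delta)\Gamma\}.$$

*If $(1-\delta)\Gamma>1$, input convergence fails for almost every input.*

Thus neither the threshold nor the rate can be improved. With one head and no residual connection, $\Gamma=\tau$. For update (2), the threshold depends only on eigenvalues and is sharp for all three definitions at once.

**Corollary 1.** *Consider update (2).*

**(1)** *If $\rho(I+H)>1+\tau\rho(H)$, then Theorem 2(1) applies with $\Gamma=(1+\tau\rho(H))/\rho(I+H)$.*

**(2)** *Suppose $\rho(I+H)<1+\tau\rho(H)$, $d\ge2$, and $H$ is diagonalizable with $\rho(H)<2$. Then for some $n$ and some positive frozen $A\in\mathcal A_\tau$, all three definitions fail for almost every input.*

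**Freezing attention can give the wrong answer.** Add a linear feed forward layer, and take

$$U=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad H=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad V=UH.$$

Then $(U+\mu V)^2=(1+\mu^2)I$, and $G_\ell=2^{\ell/2}$. Modulo $\mathbf 1$, a frozen $A\in\mathcal A_\tau$ has eigenvalues $|\mu|\le\tau$. Triangularizing it shows that differences grow at rate at most $\max_{|\mu|\le\tau}\rho(U+\mu V)=\sqrt{1+\tau^2}<\sqrt2$. By Lemma 3 in the Appendix, every frozen attention matrix therefore oversmooths almost every input.

However, $U$ and $V$ are orthogonal, so $\Lambda_\ell=(1+\tau)^\ell$. For $\tau>\sqrt2-1$ we get $\Gamma>1$, and a layer-dependent sequence prevents input convergence.

**Nonlinear normalization and feed forward layers.** Pre-LN and Post-LN blocks with smooth activations have the form

$$x_{i,\ell}=f_\ell(x_{i,\ell-1},y_i^1,\dots,y_i^m),\qquad y_i^h=\sum_j(A_{h,\ell})_{ij}\,\psi_\ell(x_{j,\ell-1}), \tag{3}$$

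where $f_\ell$ and $\psi_\ell$ are continuously differentiable. If all tokens start at $v_0$, they follow a common trajectory $v_\ell$. Along it, set $U_\ell=\partial_0f_\ell$ and $V_{h,\ell}=\partial_hf_\ell\cdot D\psi_\ell$, where $\partial_0,\dots,\partial_m$ are the Jacobians in the $m+1$ arguments.

**Theorem 3.** *For update (3) and a depth $L$, let*

$$\alpha_L=\lim_{\varepsilon\downarrow0}\ \sup\ \frac{\operatorname{diam}X_L}{\operatorname{diam}X_0}.$$

*The supremum runs over all attention in $\mathcal A_\tau$, input-dependent or not, and all inputs with unequal tokens within $\varepsilon$ of $v_0$. Then $\alpha_L\le\sqrt d\,\Lambda_L$. If $n\ge n_0(d,\delta)$, then $\alpha_L\ge d^{-2}(1-\delta)^L\Lambda_L$.*

The lower bound uses positive matrices $A$. Softmax attention realizes these with zero queries and positional logit biases $\log A_{ij}$.

## 4 Weights That Control Smoothing under Any Attention

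Dovonon et al. propose placing the eigenvalues of $H$ in $[-1,0)$ to sharpen, or in $(0,\infty)$ to smooth. We now determine what such choices guarantee when layers differ.

**Preventing smoothing.** Call an eigenvalue $\lambda$ of $H$ *dominating* if $|1+\lambda|=\rho(I+H)$. Let

$$\mathcal D=\{\lambda\in\mathbb C:|\lambda+\tfrac12|\le\tfrac12\}.$$

**Theorem 4.** *Consider update (2) with any $n\ge2$.*

**(1)** *Suppose a nonzero dominating eigenvalue lies in $\mathcal D$. Then for every $\tau<1$ and every attention sequence, input convergence fails for almost every input. If this eigenvalue is real, the conclusion also holds for input-dependent attention. In either case, angle convergence fails too, provided $H$ is invertible, $\rho(H)<1$, and the attention entries are bounded away from $0$.*

**(2)** *If no dominating eigenvalue lies in $\mathcal D$, then some positive frozen attention matrix gives input convergence, angle convergence and rank collapse for almost every input.*

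The exclusion of $0$ is needed. With $A=J$, a nonzero nilpotent $H$ gives input convergence, while $H=0$ does not.

For frozen attention with real spectrum, Chen et al. (2025) give a related condition that rules out exponential convergence. Changing attention matrices need not share eigenvectors, so we track volume instead, using the following inequality.

**Lemma 1.** *For every row-stochastic $S\in\mathbb R^{n\times n}$ and every $\lambda\in\mathcal D$,*

$$|\det(I+\lambda S)|\ge|1+\lambda|^n.$$

**Forcing smoothing.** By Corollary 1, a shared $H$ with positive eigenvalues smooths under every attention sequence. Positive eigenvalues do not suffice when $H$ changes. Alternate

$$H_1=\begin{pmatrix}1&4\\0&1\end{pmatrix},\qquad H_2=\begin{pmatrix}1&0\\-4&1\end{pmatrix},$$

and use the symmetric $2\times2$ attention matrix with eigenvalues $1$ and $-3/4$. The product $(I+\mu H_2)(I+\mu H_1)$ has spectral radius $4$ at $\mu=1$, but trace $-71/8<-8$ at $\mu=-3/4$. The difference of the two tokens therefore outgrows their mean for almost every input.

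Entrywise positivity does suffice. Let $U_\ell=I$ and $V_{h,\ell}\ge0$, with $H_\ell:=\sum_hV_{h,\ell}\ge\kappa I$ entrywise for some $\kappa>0$. Then $I+\tau H_\ell\le\theta(I+H_\ell)$ entrywise, where $\theta=(1+\tau\kappa)/(1+\kappa)$. The sum-of-entries norm is additive on nonnegative matrices, so $\Lambda_\ell\le C\theta^\ell G_\ell$. Hence $\Gamma\le\theta<1$.

## 5 Discussion

We obtained a sharp oversmoothing threshold and rate without freezing attention or sharing weights. Several limits remain.

- The boundary case $\Gamma=1$ is undecided. When $\Gamma>1$, some attention sequence avoids input convergence, but others may still smooth.
- The bound $n_0$ is exponential in $d$, so short contexts may smooth more than the worst case predicts.
- The sequence in Theorem 2(2) uses an attention sink and has zero entries.
- Theorem 3 is a first-order statement at each fixed depth. A global nonlinear version is open.

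Finally, Theorem 2(1) cannot hold for all input-dependent attention. In update (2), if $\pi^\top X=0$ for a probability vector $\pi$, then $A=\mathbf 1\pi^\top$ leaves $X$ fixed. For $n>d$, this is possible on an open set of inputs.

## References

- C. Altafini. Asymptotic analysis of discrete-time self-attention dynamics in Transformers. arXiv:2610.13518, 2026.
- B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. STOC, 2004.
- U. Biccari, Q. Huang and E. Zuazua. Interior interpretability with attention rollout: contraction and propagation profiles in Transformers. arXiv:2607.22367, 2026.
- Z. Chen, Z. Lin, S. Chen, Y. Polyanskiy and P. Rigollet. Residual connections provably mitigate oversmoothing in graph neural networks. arXiv:2501.00762, 2025.
- Y. Dong, J.-B. Cordonnier and A. Loukas. Attention is not all you need: pure attention loses rank doubly exponentially with depth. ICML, 2021.
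- G. J-S Dovonon, M. Bronstein and M. J. Kusner. Setting the record straight on Transformer oversmoothing. arXiv:2401.04301, 2024.
- B. Geshkovski, C. Letrouit, Y. Polyanskiy and P. Rigollet. The emergence of clusters in self-attention dynamics. NeurIPS, 2023.
- W. Lu, F. M. Atay and J. Jost. Synchronization of discrete-time dynamical networks with time-varying couplings. SIAM J. Math. Anal., 2007.
- M. Ogura, V. M. Preciado and R. Jungers. Efficient method for computing lower bounds on the $p$-radius of switched linear systems. Systems & Control Letters, 2016.
- A. Ostrowski. Über die Determinanten mit überwiegender Hauptdiagonale. Comment. Math. Helv., 1937.
- V. Yu. Protasov. The generalized joint spectral radius. A geometric approach. Izv. Math., 1997.
- O. Roy and M. Vetterli. The effective rank: a measure of effective dimensionality. EUSIPCO, 2007.
- P. Wang, W. Zheng, T. Chen and Z. Wang. Anti-oversmoothing in deep vision Transformers via the Fourier domain analysis. ICLR, 2022.
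- X. Wu, A. Ajorlou, Z. Wu and A. Jadbabaie. Demystifying oversmoothing in attention-based graph neural networks. NeurIPS, 2023.
- X. Wu, A. Ajorlou, Y. Wang, S. Jegelka and A. Jadbabaie. On the role of attention masks and LayerNorm in Transformers. NeurIPS, 2024.

## Appendix: Proofs

### A.1 The Features

We first prove the lemma that lets us reuse tokens. It adapts the maximal-determinant argument behind Auerbach bases and barycentric spanners (Awerbuch and Kleinberg, 2004). "Symmetric" means symmetric about $0$.

**Lemma 2.** *Let $y_1,\dots,y_d$ be a basis of $\mathbb R^d$. Let $R$ be compact, convex and symmetric, let $g_1,\dots,g_d\in R$, and let $\eta\in(0,1)$. There are $r_1,\dots,r_d\in R$ such that the vectors $z_a=y_a+(1-\eta)g_a+\eta r_a$ satisfy*

$$\operatorname{conv}\{\pm y_a\}+R\subseteq(1+2d/\eta)\operatorname{conv}\{\pm z_a\}.$$

*Proof.* Choose the $r_a\in R$ to maximize $|\det(z_1,\dots,z_d)|$. The maximum is positive. Indeed, the polynomial $t\mapsto\det(y_1+tg_1,\dots,y_d+tg_d)$ is nonzero at $0$, and hence at some $t\in[1-2\eta,1]$. Each such $t$ is obtained by taking $r_a=\theta g_a$ with $|\theta|\le1$.

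Fix $b\in R$. Replace $r_a$ by $b$, then by $-b$, and subtract the two determinants. By maximality,

$$\eta\,|\det(z_1,\dots,z_{a-1},b,z_{a+1},\dots,z_d)|\le|\det(z_1,\dots,z_d)|.$$

By Cramer's rule, each coordinate of $b$ in the basis $(z_a)$ has modulus at most $1/\eta$. So $R\subseteq(d/\eta)C$, where $C=\operatorname{conv}\{\pm z_a\}$. Since $z_a-y_a\in R$, we also have $y_a\in(1+d/\eta)C$. Adding these inclusions proves the lemma. ∎

**Proof of Theorem 1.** Write $A_{h,\ell}=\tau S_{h,\ell}+(1-\tau)\mathbf 1\pi_{h,\ell}^\top$, and consider the reduced update

$$x_{i,\ell}=U_\ell x_{i,\ell-1}+\sum_{h=1}^mW_{h,\ell}\sum_j(S_{h,\ell})_{ij}\,x_{j,\ell-1}. \tag{4}$$

By induction, the trajectories of (1) and (4) from the same input differ at each layer by a translation common to all tokens. They have the same $\Delta(X_\ell)$, so we work with (4).

*Part (1).* For any stochastic $S$,

$$(SX)_i-(SX)_j=\sum_{k,l}S_{ik}S_{jl}(x_k-x_l)\in\Delta(X).$$

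Thus $\Delta(X_\ell)\subseteq\sum_{h=0}^mW_{h,\ell}\Delta(X_{\ell-1})$, and the inclusion follows by induction.

The support function of $K_\ell$ is $\xi\mapsto\sum_w\|W_w^\top\xi\|_\infty$. It is at most $\Lambda_\ell$ on unit vectors. Its sum over the $d$ coordinate vectors is at least $\Lambda_\ell/d$, because a $d\times d$ matrix has norm at most $d$ times its largest entry in modulus. Therefore

$$d^{-2}\Lambda_\ell\le\max_{x\in K_\ell}|x|\le\Lambda_\ell. \tag{5}$$

Since $\Delta(X_0)\subseteq\sqrt d\,(\operatorname{diam}X_0)K_0$, the diameter bound follows by scaling.

*Part (2).* Set

$$\eta=\delta/6,\qquad q=1-3\eta,\qquad T=\Big\lceil\tfrac2\delta\ln\big(1+\tfrac{12d}\delta\big)\Big\rceil,\qquad N=\lfloor(3/\eta)^d\rfloor.$$

Then $q^2\ge1-\delta$, $q^T\le(1+2d/\eta)^{-1}$, and $n_0=4dTN$.

Start $2TN$ tokens at each of $\pm e_1,\dots,\pm e_d$. Any additional tokens copy token 1 throughout. We will choose the matrices $S_{h,\ell}$ so that

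$$\operatorname{conv}\{x_{1,\ell},\dots,x_{n,\ell}\}\supseteq q^{2\ell}K_\ell\quad\text{for all }\ell. \tag{6}$$

This suffices. Halving the input gives $\Delta(X_0)=K_0$, $\operatorname{diam}X_0=1$, and $\Delta(X_\ell)\supseteq q^{2\ell}K_\ell$. Inequality (5) gives the diameter bound. Taking each $\pi_{h,\ell}$ uniform makes the attention positive.

*Step 1: reduction to invertible $U_\ell$.* Choose $\varepsilon_k\to0$ such that every $U_\ell+\varepsilon_kI$ is invertible. Only countably many values must be avoided. If (6) can be achieved for each perturbed sequence, a diagonal argument gives a subsequence along which every $S_{h,\ell}$ converges. For each fixed $\ell$, both sides of (6) depend continuously on the weights and attention, so (6) passes to the limit. We may thus assume that every $U_\ell$ is invertible. Each $K_\ell$ then has nonempty interior.

*Step 2: teams.* Divide the $n_0$ tokens into $2TN$ teams, each starting at $\pm e_1,\dots,\pm e_d$. Call the second term of (4) the token's *increment*. Opposite tokens in a team will receive opposite increments. Each team therefore always has the form $\pm x_1,\dots,\pm x_d$.

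We maintain the following invariant at layers $t=0,T,2T,\dots$:

$$\text{the convex hull of each team contains }P_0:=q^{2t}K_t. \tag{7}$$

It holds at $t=0$. Assume it holds at $t$. For $1\le k\le T$, define

$$P_k=q^{2t+k}K_{t+k},\qquad Q_k=\sum_{h=1}^mW_{h,t+k}P_{k-1},\qquad\Phi_k=U_{t+k}\cdots U_{t+1},$$

$$R_0=\{0\},\qquad R_k=U_{t+k}R_{k-1}+Q_k,\qquad Z_k=\Phi_kP_0+R_k.$$

The sets $P_k,Q_k,R_k,Z_k$ are compact, convex and symmetric, and $R_k\subseteq Z_k$. With $Z_0=P_0$, we have $Z_k=U_{t+k}Z_{k-1}+Q_k$. Induction gives

$$Z_k\supseteq U_{t+k}P_{k-1}+Q_k=q^{-1}P_k\supseteq P_k. \tag{8}$$

A token that starts at $x$ and receives increments $u_j\in Q_j$ is at $\Phi_kx+r$ after $k$ layers, for some $r\in R_k$. Every $r\in R_k$ arises from some choice of increments. We plan all increments of the block in advance, in the form

$$u_j=(1-\eta)u_j'+\eta u_j'',\qquad u_j',u_j''\in Q_j.$$

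Step 5 verifies that attention can implement the plan.

*Step 3: choosing $u'$ to fill the sets $P_k$.* For each $k$, take a maximal $\eta$-separated subset $\mathcal N_k$ of $Z_k$, in the norm whose unit ball is $Z_k$. Then $Z_k\subseteq\mathcal N_k+\eta Z_k$. Comparing volumes gives $|\mathcal N_k|\le N$. We can therefore assign two teams to each pair $(k,z)$ with $z\in\mathcal N_k$. Unassigned teams use $u'=0$.

Write $z=\Phi_kp+r$, with $p\in P_0$ and $r\in R_k$, and take a line through $0$ and $p$. By (7), both assigned teams have full-dimensional hulls containing $\pm p$. So the line contains a boundary point $p_1$ of the first hull and a boundary point $p_2$ of the second, on opposite sides of $0$, with $p\in[p_1,p_2]$.

Each hull is a cross-polytope. Each $p_i$ is thus a convex combination of $d$ tokens of its team, no two of which are opposite. Give these $2d$ tokens a sequence $u_1',\dots,u_k'$ that produces $r$, followed by zeros. Give their opposites the negated sequence.

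The point $p$ is a convex combination of the selected tokens. Whatever $u''$ is, the same combination at layer $t+k$ lies in

$$\Phi_kp+(1-\eta)r+\eta R_k\subseteq z+2\eta Z_k.$$

Let $C_k$ be the hull of all tokens at layer $t+k$. We have shown that $Z_k\subseteq C_k+3\eta Z_k$. Comparing support functions and using (8) gives

$$C_k\supseteq(1-3\eta)Z_k\supseteq P_k. \tag{9}$$

*Step 4: choosing $u''$ to restore each team.* Consider a team located at $\pm x_1,\dots,\pm x_d$ at layer $t$. The vectors $y_a=\Phi_Tx_a$ form a basis. Let $g_a\in R_T$ be the total contribution of the sequence $u'$ given to $x_a$. Apply Lemma 2 with $R=R_T$, and choose $u''$ for $x_a$ to produce the resulting $r_a$. At layer $t+T$, the team's hull contains

$$(1+2d/\eta)^{-1}(\Phi_TP_0+R_T)\supseteq q^TZ_T\supseteq q^TP_T=q^{2(t+T)}K_{t+T}.$$

This is (7) at $t+T$.

*Step 5: implementing the plan.* Each planned increment $u_k$ lies in $Q_k$, so it equals $\sum_{h\ge1}W_{h,t+k}p_h$ with $p_h\in P_{k-1}$. By (7) for $k=1$, and (9) for $k>1$, each $p_h$ is a convex combination of the tokens at layer $t+k-1$. Use its coefficients as that token's row of $S_{h,t+k}$. By induction on $k$, update (4) follows the plan. Finally, $P_k\supseteq q^{2(t+k)}K_{t+k}$, so (9) proves (6). ∎

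### A.2 The Threshold

**Lemma 3.** *Let $F_\ell$ be linear maps between finite-dimensional Euclidean spaces, with a common domain. For almost every $x$, we have $|F_\ell x|\ge\ell^{-2}\|F_\ell\|$ for all large $\ell$.*

*Proof.* If $\xi_\ell$ is a top right singular vector, then $|F_\ell x|\ge\|F_\ell\|\,|\langle x,\xi_\ell\rangle|$. For standard Gaussian $x$, the event $|\langle x,\xi_\ell\rangle|<\ell^{-2}$ has probability at most $\ell^{-2}$. Apply the Borel–Cantelli lemma. ∎

Let $\bar x$ be the mean token. Then $\|JX\|=\sqrt n\,|\bar x|$ and $\operatorname{diam}X/\sqrt2\le\|(I-J)X\|\le\sqrt n\operatorname{diam}X$. Any $x$ in the hull of the tokens has $|x-\bar x|\le\operatorname{diam}X$, so

$$\frac{\operatorname{diam}X}{\sqrt{2n}\,(|x|+\operatorname{diam}X)}\le\phi(X)\le\frac{\operatorname{diam}X}{|x|-\operatorname{diam}X}. \tag{10}$$

The upper bound requires $|x|>\operatorname{diam}X$. Below, positive constants $c,C$ may depend on everything except $\ell$.

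**Proof of Theorem 2.** *Part (1).* For an attention sequence, the map $X_0\mapsto X_\ell$ is linear. It sends $\mathbf 1v^\top$ to $\mathbf 1(M_\ell\cdots M_1v)^\top$, so its norm is at least $G_\ell$. By Lemma 3, for almost every input the largest token eventually has norm at least $c\,\ell^{-2}G_\ell$. Theorem 1(1) gives $\operatorname{diam}X_\ell\le C\Lambda_\ell$. Since $\Gamma<1$, inequality (10) yields $\phi(X_\ell)\le C\ell^2\Lambda_\ell/G_\ell$ for large $\ell$. This proves the rate, and hence all three definitions.

For causal attention take $\nu=e_1$, and for doubly stochastic attention take $\nu=\mathbf 1/n$. Then $\nu^\top A_{h,\ell}=\nu^\top$, even if the attention depends on the input. Hence $X_\ell^\top\nu=M_\ell\cdots M_1X_0^\top\nu$. Apply Lemma 3 to these linear maps, and use (10) with $x=X_\ell^\top\nu$.

*Part (2).* On the first $n-1$ tokens, use the matrices $S_{h,\ell}$ from Theorem 1(2). Extend them so that token $n$ attends only to itself, and take every $\pi_{h,\ell}=e_n$. Then $x_{n,\ell}=M_\ell\cdots M_1x_{n,0}$, so $|x_{n,\ell}|\le CG_\ell$.

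Differences among the first $n-1$ tokens evolve as in Theorem 1(2). The linear map $X_0\mapsto(I-J)X_\ell$ therefore has norm at least $c(1-\delta)^\ell\Lambda_\ell$. By Lemma 3 and (10) with $x=x_{n,\ell}$, almost every input satisfies

$$\phi(X_\ell)\ge c\min\{1,\ \ell^{-2}(1-\delta)^\ell\Lambda_\ell/G_\ell\}$$

for all large $\ell$. Both claims follow. ∎

**Proof of Corollary 1.** *Part (1).* Here $\Lambda_\ell=\sum_k\binom\ell k\tau^k\|H^k\|$. For every $\varepsilon>0$, we have $\rho(H)^k\le\|H^k\|\le C(\rho(H)+\varepsilon)^k$. Thus $\Lambda_\ell^{1/\ell}\to1+\tau\rho(H)$, while $G_\ell^{1/\ell}\to\rho(I+H)$.

*Part (2).* Put $\rho_*=\rho(I+H)$. Let $S$ be the cyclic shift, and set $A=(1-t)J+tS$ with $0\le t\le\tau$. This matrix is positive, normal, and in $\mathcal A_\tau$. The layer map $F$ is diagonalizable. It preserves the matrices $\mathbf 1b^\top$, on which its spectral radius is $\rho_*$. It also preserves the centered matrices, those with $JX=0$, on which its spectral radius is

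$$\beta(t)=\max\{|1+t\omega\lambda|:\ \omega^n=1,\ \omega\ne1,\ \lambda\text{ an eigenvalue of }H\}.$$

We have $\beta(0)=1$, and $\beta(\tau)\to1+\tau\rho(H)$ as $n\to\infty$. Fix $n\ge3$ with $\beta(\tau)>\rho_*$. If $\rho_*\le1$, take $t=0$. Otherwise, choose $t$ with $\beta(t)=\rho_*$. In both cases $\rho(F)=\beta(t)$.

Let $\mathcal P$ be the real invariant subspace of $F$ for the eigenvalues of modulus $\beta(t)$. The powers of their phases return simultaneously and arbitrarily close to $1$ infinitely often. So along a subsequence, $X_\ell/\beta(t)^\ell$ converges to the spectral projection of $X_0$ onto $\mathcal P$.

It suffices to find one matrix of rank at least $2$ in $\mathcal P$. Some $2\times2$ minor of the projection is then a nonzero polynomial in $X_0$. Rank collapse then fails for almost every input, and so do the two stronger definitions.

If $\rho_*\le1$, then $\mathcal P$ contains all centered matrices, and we are done.

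If $\rho_*>1$, then $\mathcal P$ contains a centered matrix $Z\ne0$. It also contains $\mathbf 1b^\top$ for every $b$ in the real invariant subspace $E$ of $I+H$ for the eigenvalues of modulus $\rho_*$. For $b\ne0$, the matrix $Z+\mathbf 1b^\top$ has rank at least $2$ unless all rows of $Z$ are parallel to $b$. If $\dim E\ge2$, choose $b$ to avoid this.

Otherwise $E=\mathbb Rb$ and $Hb=\lambda b$. Since $|1+\lambda|>1$ and $|\lambda|<2$, we have $\lambda>0$. On centered matrices with rows parallel to $b$, the eigenvalues of $F$ are $1+t\omega\lambda$. These have modulus less than $\rho_*$, so $Z$ is not such a matrix. ∎

**Proof of Theorem 3.** As $\varepsilon\to0$, every token at layer $\ell\le L$ tends to $v_\ell$, uniformly over the attention matrices. Dropping layer indices, continuous differentiability gives

$$y_i^h-y_j^h=\sum_{k,l}(A_h)_{ik}(A_h)_{jl}\big(\psi(x_k)-\psi(x_l)\big)=D\psi\,\big((A_hX)_i-(A_hX)_j\big)+o(\operatorname{diam}X).$$

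Applying the same expansion to $f$, the next layer satisfies

$$x_i^+-x_j^+=U(x_i-x_j)+\sum_hV_h\big((A_hX)_i-(A_hX)_j\big)+o(\operatorname{diam}X),$$

again uniformly over the attention. Run (1) from the same input, using the attention matrices realized in (3). By induction over the $L$ layers, the token differences of the two trajectories agree up to $o(\operatorname{diam}X_0)$.

Theorem 1(1) now gives the upper bound. For the lower bound, take the attention and the input $Y$ from Theorem 1(2), and start at $\mathbf 1v_0^\top+\varepsilon Y$. ∎

### A.3 The Disc

The disc $\mathcal D$ is the set where $\operatorname{Re}\lambda+|\lambda|^2\le0$. For $t\in[0,1]$,

$$|1+t\lambda|^2=|1+\lambda|^2+(1-t)^2|\lambda|^2-2(1-t)(\operatorname{Re}\lambda+|\lambda|^2). \tag{11}$$

**Proof of Lemma 1.** We may assume $n\ge2$ and $c:=|1+\lambda|>0$. Put $g_i=|1+\lambda S_{ii}|$ and $b_i=|\lambda|(1-S_{ii})$. By (11), $g_i^2\ge c^2+b_i^2$.

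We first use the comparison of Ostrowski (1937), with its short proof. Write $I+\lambda S=E(I-B)$, where $E$ is the diagonal part of $I+\lambda S$. The entrywise modulus $|B|$ has row sums $b_i/g_i<1$. Hence

$$\log|\det(I-B)|=-\sum_{k\ge1}\frac{\operatorname{Re}\operatorname{tr}B^k}{k}\ge-\sum_{k\ge1}\frac{\operatorname{tr}|B|^k}{k}=\log\det(I-|B|).$$

Thus $|\det(I+\lambda S)|\ge\det Y$, where $Y$ has diagonal entries $g_i$ and off-diagonal entries $-|\lambda|S_{ij}$.

The off-diagonal part of row $i$ of $Y$ is a convex combination of rows with the single entry $-b_i$ in some column $f(i)\ne i$. By multilinearity, $\det Y$ is a convex combination of determinants $\det Y_f$, indexed by maps $f$ without fixed points. A permutation that contributes to $\det Y_f$ follows $f$ on a union of its cycles and fixes all other indices. Therefore

$$\det Y_f=\prod_{i\text{ on no cycle}}g_i\ \prod_{\text{cycles }C\text{ of }f}\Big(\prod_{i\in C}g_i-\prod_{i\in C}b_i\Big).$$

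Every cycle contains two distinct indices $i,j$. By Cauchy–Schwarz, $g_ig_j\ge c^2+b_ib_j$. Each further index $k$ has $g_k\ge\max\{c,b_k\}$. So each cycle factor is at least $c^{|C|}$, and $\det Y_f\ge c^n$. ∎

**Lemma 4.** *In update (2), suppose $H$ is invertible, $\rho(H)<1$, and all attention entries are at least $\varepsilon>0$. Then every trajectory with angle convergence has input convergence.*

*Proof.* The layer maps have eigenvalues $1+\lambda\mu$ with $|\lambda\mu|<1$. By compactness, they and their inverses are uniformly bounded. Each maps the subspace of matrices with equal rows onto itself.

Suppose angle convergence holds and input convergence fails. Choose $\ell_k\to\infty$ such that $X_{\ell_k}/\|X_{\ell_k}\|$ converges to a matrix with unequal rows. After passing to a subsequence, for every $t\in\mathbb Z$ we have

$$X_{\ell_k+t}/\|X_{\ell_k}\|\to Y_t,\qquad A_{\ell_k+t+1}\to B_t,\qquad Y_{t+1}=Y_t+B_tY_tH^\top.$$

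No $Y_t$ has all rows equal. By angle convergence, $Y_t=y_t\theta_t^\top$, where $|\theta_t|=1$ and $y_t\ge0$ is nonconstant.

By Perron–Frobenius, $y_t$ is not an eigenvector of $B_t$. Since $Y_{t+1}=y_t\theta_t^\top+(B_ty_t)(H\theta_t)^\top$ has rank one, $H\theta_t=\lambda\theta_t$ for a real $\lambda$ with $0<|\lambda|<1$. The vector $y_t+\lambda B_ty_t$ is positive wherever $y_t$ is largest. Hence $\theta_{t+1}=\theta_t$, the eigenvalue $\lambda$ does not depend on $t$, and $y_{t+1}=y_t+\lambda B_ty_t$.

Let $a_t<b_t$ be the smallest and largest entries of $y_t$. Put $\kappa_t=1-a_t/b_t\in(0,1]$ and $\gamma=1-\lambda\varepsilon/(1+\lambda)$. The entries of $B_ty_t$ lie in $[a_t+\varepsilon(b_t-a_t),\,b_t]$.

If $\lambda>0$, then

$$a_{t+1}\ge(1+\lambda)a_t+\lambda\varepsilon(b_t-a_t),\qquad b_{t+1}\le(1+\lambda)b_t.$$

So $\kappa_{t+1}\le\gamma\kappa_t$ with $0<\gamma<1$, and $\kappa_t$ is unbounded as $t\to-\infty$. If $\lambda<0$, both displayed inequalities reverse. Then $\kappa_{t+1}\ge\gamma\kappa_t$ with $\gamma>1$, and $\kappa_t$ is unbounded as $t\to+\infty$. Both cases contradict $\kappa_t\le1$. ∎

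**Proof of Theorem 4.** *Part (1).* Let $\lambda\in\mathcal D\setminus\{0\}$ be dominating, and choose $u\ne0$ with $H^\top u=\lambda u$. The vector $y_\ell=X_\ell u$ satisfies $y_\ell=(I+\lambda A_\ell)y_{\ell-1}$. On $\mathbb C^n/\mathbb C\mathbf 1$, this map agrees with $I+\tau\lambda S_\ell$, where $S_\ell$ comes from Assumption 1.

Since $\mathcal D$ is convex and contains $0$, we have $\tau\lambda\in\mathcal D$. Apply Lemma 1 and divide out the nonzero eigenvalue $1+\tau\lambda$ belonging to $\mathbf 1$. The determinant on the quotient has modulus at least $|1+\tau\lambda|^{n-1}$. The product of $\ell$ such maps thus has norm at least $|1+\tau\lambda|^\ell$.

Restricting a complex linear map to real vectors reduces its norm by at most a factor of $2$. Taking real inputs $X_0=yb^\top$ with a fixed $b$ satisfying $b^\top u\ne0$, we see that $X_0\mapsto(I-J)X_\ell$ has norm at least $c|1+\tau\lambda|^\ell$. By Lemma 3 and (11), almost every input satisfies

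$$\liminf_{\ell\to\infty}(\operatorname{diam}X_\ell)^{1/\ell}\ge|1+\tau\lambda|>\rho(I+H). \tag{12}$$

If $\lambda$ is real, take $u$ real and write $\operatorname{osc}y=\max_iy_i-\min_iy_i$. Every $A\in\mathcal A_\tau$ satisfies $\operatorname{osc}(Ay)\le\tau\operatorname{osc}y$. Hence $\operatorname{osc}y_\ell\ge(1+\tau\lambda)\operatorname{osc}y_{\ell-1}$. So (12) also holds for input-dependent attention, whenever $X_0u$ is nonconstant.

Now suppose input convergence holds, so that $\operatorname{diam}X_\ell=o(|\bar x_\ell|)$. Averaging (2) over the tokens gives

$$\bar x_\ell=(I+H)\bar x_{\ell-1}+O(\operatorname{diam}X_{\ell-1})=(I+H)\bar x_{\ell-1}+o(|\bar x_{\ell-1}|).$$

For each $\varepsilon>0$, choose a norm in which $I+H$ has operator norm at most $\rho(I+H)+\varepsilon$. It follows that $\limsup|\bar x_\ell|^{1/\ell}\le\rho(I+H)$. The same bound then holds for $\operatorname{diam}X_\ell$, contradicting (12). The claim about angle convergence follows from Lemma 4.

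*Part (2).* Every dominating $\lambda$ has $\operatorname{Re}\lambda+|\lambda|^2>0$. By (11), $|1+\tau\lambda|<|1+\lambda|$ for $\tau<1$ close enough to $1$. By continuity, the other eigenvalues also satisfy $|1+\tau\lambda|<\rho(I+H)$ for such $\tau$. Thus $\rho(I+\tau H)<\rho(I+H)$.

Take $A=\tau I+(1-\tau)J$. Token differences are multiplied by $I+\tau H$ at each layer, while the mean is multiplied by $I+H$. By Lemma 3 and (10), $\phi(X_\ell)\to0$ for almost every input. ∎
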